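# On graph Laplacians with a symmetric divergence in Morse coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a smooth, symmetric, non-degenerate divergence on a compact manifold $\mathcal M$, and let $g_p := \frac12 \mathrm{Hess}_p D(p,\cdot)$. Xu proved that $|D-d_g^2|\le K d_g^4$ and deduced that graph Laplacians built from $D$ converge pointwise, almost surely. We derive both results from one short lemma: each point $x$ has a chart $u$ in which $D(x,\cdot)=\|u\|^2$ exactly and $g=I+O(\|u\|^2)$. In this chart the kernel is radial, and the convergence theorem becomes a computation in $\mathbb R^m$. Its proof uses no distance estimate, no curvature expansion and no derivative of the kernel, which need not even be continuous.

## 1 Introduction

### 1.1 Motivation

Laplacian-based manifold learning starts from pairwise dissimilarities between samples on an unknown manifold $\mathcal M$. When the samples are probability measures, the Sinkhorn divergence is a convenient dissimilarity, but it is not a squared distance. This led Xu [13] to study graph Laplacians built from a general symmetric divergence $D$. The main theorem there [13, Theorem 3.1] identifies their pointwise limit as a weighted Laplace–Beltrami operator of the metric $g$ induced by $D$.

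The probabilistic part of that theorem is an application of Hoeffding's inequality. The work lies in finding the limit of the expectation, which takes three steps in [13]:

1. An identity among third derivatives of a symmetric function is proved and applied along geodesics.
2. A covering by strongly convex balls turns it into the estimate $|D-d_g^2|\le Kd_g^4$.
3. This estimate is fed into an asymptotic expansion of the kernel integral. The kernel is expanded with a second-order remainder, $D$ through degree five, and the volume density through degree three. The resulting products are then estimated.

These steps control the error made in replacing $D$ by $d_g^2$ inside the kernel. We show that there is no need to make this replacement.

### 1.2 Contributions

We prove that around every $x\in\mathcal M$ there are coordinates $u$ with

$$
D(x,y)=\|u(y)\|^2 \qquad\text{and}\qquad g_{ij}(u)=\delta_{ij}+O(\|u\|^2). \tag{1}
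$$

The first property is the Morse lemma. The second comes from the symmetry of $D$, by averaging two matrices in the usual proof of that lemma. Given (1), the limit of the expectation follows from one application of dominated convergence. This replaces all three steps above.

The proof gives the full theorem of [13], with weaker hypotheses on the kernel, the test function and the density. The fourth-order estimate [13, Proposition 3.1] is not used, but it is a short corollary of the same lemma, and we prove it too. Our hypotheses on $D$ are those of [13], so we do not revisit their verification for Sinkhorn divergences.

Section 2 fixes the setting and reviews earlier work. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. Appendix A contains the complete proofs.

## 2 Preliminaries

Smooth means $C^\infty$. Our notation, chosen to match [13], is collected in Table 1.

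| Symbol | Meaning |
|---|---|
| $\mathcal M$ | smooth, connected, compact manifold without boundary, of dimension $m\ge1$ |
| $h$, $D$ | kernel profile and divergence (Assumptions 1 and 2) |
| $d_g$, $dV_g$ | geodesic distance and Riemannian measure of $g$ |
| $\Delta_g$ | $-\mathrm{div}_g\,\mathrm{grad}_g$ |
| $\varepsilon$, $N$ | bandwidth and sample size |

*Table 1: Notation.*

### 2.1 Construction of the graph Laplacian

**Assumption 1 (The kernel).** The function $h\colon[0,\infty)\to[0,\infty)$ is Borel measurable, and there are $c_0>0$ and $\kappa>m/2+1$ such that $h(s)\le c_0(1+s)^{-\kappa}$ for all $s\ge0$.

The kernels of [13] are continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $h,h',h''$ decaying exponentially. They therefore satisfy Assumption 1. The bound on $\kappa$ makes $\|w\|^2h(\|w\|^2)$ integrable on $\mathbb R^m$, and we set

$$
m_2:=\int_{\mathbb R^m} w_1^2\,h(\|w\|^2)\,dw .
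$$

**Assumption 2 (The divergence).** The function $D\colon\mathcal M\times\mathcal M\to[0,\infty)$ is continuous, and:

1. it vanishes exactly on the diagonal;
2. $D(p,q)=D(q,p)$ for all $p,q$;
3. it is smooth near the diagonal;
4. $g_p:=\frac12\mathrm{Hess}_pD(p,\cdot)$ is positive definite for every $p$.

The Hessian is taken at a minimum, so it does not depend on coordinates, and $g$ is a smooth Riemannian metric.

**Definition 2.1 (Graph Laplacian).** Let $\mathcal K_\varepsilon(x,y):=h(D(x,y)/\varepsilon)$. Given samples $x_1,\dots,x_N\in\mathcal M$ and $f\colon\mathcal M\to\mathbb R$, set

$$
L^{(\varepsilon,N)}f(x):=\sum_{j=1}^N\mathcal K_\varepsilon(x,x_j)\,\big(f(x)-f(x_j)\big).
$$

### 2.2 Standard facts

In normal coordinates $v$ centered at $x$, the matrix of $g$ is $I+O(\|v\|^2)$ [9, Proposition 5.24]. In *any* chart centered at $x$ with this property, the formula $\Delta_g\psi=-(\det g)^{-1/2}\partial_i\big((\det g)^{1/2}g^{ij}\partial_j\psi\big)$ reduces at the origin to

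$$
\Delta_g\psi(x)=-\mathrm{Tr}\,\nabla^2\psi(0). \tag{2}
$$

Hoeffding's inequality [4, Chapter 2] states that if $Z_1,\dots,Z_N$ are i.i.d. with $|Z_j|\le b$, then their average $\bar Z$ satisfies

$$
\mathbb P\big(|\bar Z-\mathbb EZ_1|>\tau\big)\le 2\exp\big(-N\tau^2/(2b^2)\big)\qquad\text{for all }\tau>0. \tag{3}
$$

### 2.3 Related work

For Euclidean submanifolds, pointwise convergence goes back to work including Belkin and Niyogi [2], Coifman and Lafon [5], and Giné and Koltchinskii [7]. Xu and Singer [14] adapted the argument of [2] to squared metrics. Xu [13], the work closest to ours, treated symmetric divergences. Both extensions rest on a fourth-order comparison with $d_g^2$. Berry and Sauer [3] relate general symmetric local kernels to Riemannian metrics by Taylor expanding the kernel.

Discontinuous kernels of bounded variation are treated for Euclidean submanifolds in [8, 12]. Guérin, Nguyen and Tran [8] obtain uniform convergence with rates, using a separate estimate to pass from the Euclidean to the geodesic distance. For even kernels on $\mathbb R^m$, it is known that a moment condition suffices for convergence of the expectation [1, Theorem 2.10]. Our chart reduces the problem to this flat computation, which we carry out in full. Our concentration step is the standard one from [2, 13].

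The tools behind (1) are classical. We use the proof of the Morse lemma [10, Lemma 2.2] by an operator square root, as in Palais [11]. Making a phase exactly quadratic is a standard device in Laplace's method. The role of symmetry is also familiar from information geometry: Eguchi [6] attaches a pair of dual connections to a divergence, and for a symmetric divergence both are the Levi-Civita connection. Our contribution is to combine these ideas in the chart (1) and apply it to graph Laplacians. We are not aware of an earlier proof along these lines.

## 3 Morse coordinates and convergence of the graph Laplacian

Assumptions 1 and 2 are in force throughout this section and Appendix A. The first result is the distance estimate.

**Proposition 3.1 ([13, Proposition 3.1]).** *There is $K>0$ such that $|D(p,q)-d_g(p,q)^2|\le K\,d_g(p,q)^4$ for all $p,q\in\mathcal M$.*

It follows from the next lemma, which says that a cubic correction to normal coordinates absorbs the error entirely.

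**Lemma 3.1 (Morse coordinates).** *Fix $x\in\mathcal M$, and let $v$ be normal coordinates centered at $x$. There are smooth coordinates $u=v+O(\|v\|^3)$ near $x$ in which*

$$
D(x,y)=\|u(y)\|^2\qquad\text{and}\qquad g_{ij}(u)=\delta_{ij}+O(\|u\|^2).
$$

The idea is to write $D(p,q)=(q-p)^\top B(p,q)(q-p)$, where $B(p,p)$ is the matrix of $g_p$. By symmetry we may average $B(p,q)$ with $B(q,p)$. At the origin, the derivative of this average in $q$ is half the derivative of $g$, which is zero. Its square root gives the change of coordinates.

The lemma also leads directly to the main theorem.

**Theorem 3.1 (cf. [13, Theorem 3.1]).** *Fix $f\in C^2(\mathcal M)$ and $x\in\mathcal M$. Let $x_1,x_2,\dots$ be i.i.d. with density $P\in C^2(\mathcal M)$ with respect to $dV_g$. If $\varepsilon_N\to0^+$ and $N\varepsilon_N^{m+2}/\log N\to\infty$, then almost surely*

$$
\frac{L^{(\varepsilon_N,N)}f(x)}{N\varepsilon_N^{m/2+1}}\longrightarrow \frac{m_2}{2}\Big(P(x)\Delta_gf(x)-2g_x\big(\mathrm{grad}_gf(x),\mathrm{grad}_gP(x)\big)\Big).
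$$

*For uniform sampling, the limit is $\dfrac{m_2}{2}\,\dfrac{\Delta_gf(x)}{\mathrm{vol}_g(\mathcal M)}$.*

The statement in [13] takes $f,P\in C^3(\mathcal M)$ and $\varepsilon_N\to0$ with $\varepsilon_N=\Omega(N^{-1/(m+2+\alpha)})$ for some $\alpha>0$. In that case $N\varepsilon_N^{m+2}=\Omega(N^{\alpha/(m+2+\alpha)})$, so Theorem 3.1 contains it.

## 4 Examples

The proofs do not depend on this section.

### 4.1 Chordal distance on the sphere

Let $D(p,q)=\|p-q\|^2$ on the unit sphere $\mathbb S^2\subset\mathbb R^3$. In normal coordinates, $D(x,\cdot)=4\sin^2(\|v\|/2)$, and

$$
u=2\sin(\|v\|/2)\,\frac{v}{\|v\|}
$$

has the properties in Lemma 3.1. This is Lambert's equal-area projection, for which $dV_g=du$. The kernel integral on the sphere is thus exactly a radial kernel integral on the flat disc of radius $2$.

### 4.2 An asymmetric divergence on the circle

Fix $0<|a|<1$, and on $\mathbb S^1$ set

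$$
D(\theta,\theta+v):=(2-2\cos v)(1+a\sin v).
$$

This satisfies Assumption 2 except for symmetry, and $g$ is the standard metric. The Morse coordinate is

$$
u=2\sin(v/2)\sqrt{1+a\sin v}=v+\tfrac a2v^2+O(|v|^3).
$$

Hence $dv/du=1-au+O(u^2)$, and the second half of (1) fails. In the proof of Proposition A.1 below, (7) becomes $\Psi''(0)=\psi''(\theta)-3a\psi'(\theta)$. The limit under uniform sampling is then $\frac{m_2}{4\pi}(-f''+3af')$, which has an extra drift. So symmetry cannot simply be dropped from Theorem 3.1.

## 5 Conclusion and future work

For a symmetric divergence, Morse coordinates can be chosen so that the induced metric is Euclidean to first order. This one fact yields both the fourth-order estimate and the pointwise convergence theorem of [13].

We compute only the limit that the theorem asserts. The longer route in [13] also produces an expansion of the kernel integral with an explicit order of error, which we do not reprove. It would be interesting to see whether the charts (1), with $x$ varying, also shorten proofs of uniform or spectral convergence.

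## A Proofs for Section 3

**Proof of Proposition 3.1.** By compactness, choose $r>0$ such that $D$ is smooth near $\{d_g\le r\}$. For a unit vector $w\in T_p\mathcal M$ and $|t|\le r$, let $\phi_{p,w}(t):=D(p,\exp_p(tw))$. Lemma 3.1 gives $\phi_{p,w}(t)=t^2+O(t^4)$, so the Taylor polynomial of $\phi_{p,w}$ of degree three is $t^2$.

The fourth derivative $\phi^{(4)}_{p,w}(t)$ is continuous in $(p,w,t)$, which ranges over a compact set. Taylor's theorem therefore gives $|\phi_{p,w}(t)-t^2|\le Kt^4$ with a single constant $K$. Any two points are joined by a minimizing geodesic, so this is the claim for $d_g(p,q)\le r$. For the remaining pairs, increase $K$ to at least $r^{-4}\max|D-d_g^2|$. ∎

**Proof of Lemma 3.1.** Identify points near $x$ with their normal coordinates, in a ball small enough that $D$ is smooth on pairs of its points. The matrix $G(p)$ of $g_p$ satisfies $G(0)=I$ and $dG(0)=0$.

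The function $D(p,\cdot)$ attains its minimum value $0$ at $p$. Taylor's formula with integral remainder thus gives

$$
D(p,q)=(q-p)^\top B(p,q)\,(q-p),\qquad B(p,q):=\int_0^1(1-s)\,\nabla_2^2D\big(p,\,p+s(q-p)\big)\,ds,
$$

where $\nabla_2^2$ is the coordinate Hessian in the second argument. The function $B$ is smooth, its values are symmetric matrices, and $B(p,p)=G(p)$. Since $D(0,v)=D(v,0)$,

$$
D(0,v)=v^\top A(v)\,v,\qquad A(v):=\tfrac12\big(B(0,v)+B(v,0)\big). \tag{4}
$$

We have $A(0)=I$. Differentiating $B(p,p)=G(p)$ at $0$ shows that

$$
dA(0)=\tfrac12\big(d_1B+d_2B\big)(0,0)=\tfrac12\,dG(0)=0 .
$$

So $A(v)=I+O(\|v\|^2)$. For small $v$, the binomial series gives a smooth symmetric square root $A(v)^{1/2}=I+O(\|v\|^2)$. Define

$$
u:=A(v)^{1/2}\,v .
$$

Then $\|u\|^2=D(0,v)$ by (4). Moreover, $u$ is smooth and $u=v+O(\|v\|^3)$, so its Jacobian matrix is $J=I+O(\|v\|^2)$. By the inverse function theorem, $u$ is a chart near $x$. The matrix of $g$ in this chart is $J^{-\top}GJ^{-1}=I+O(\|u\|^2)$. ∎

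### A.1 Pointwise convergence of the graph Laplacian (Theorem 3.1)

The graph Laplacian integrates the kernel only against functions that vanish at $x$, so the following limit is all we need.

**Proposition A.1.** *If $\psi\in C^2(\mathcal M)$ and $\psi(x)=0$, then*

$$
\lim_{\varepsilon\to0^+}\ \frac1{\varepsilon^{m/2+1}}\int_{\mathcal M}\mathcal K_\varepsilon(x,y)\,\psi(y)\,dV_g(y)=-\frac{m_2}{2}\,\Delta_g\psi(x). \tag{5}
$$

**Proof of Theorem 3.1.** The quantity $\bar Z:=L^{(\varepsilon_N,N)}f(x)/N$ is the average of the i.i.d. variables

$$
Z_j:=\mathcal K_{\varepsilon_N}(x,x_j)\big(f(x)-f(x_j)\big).
$$

Their mean is the integral in (5) with $\varepsilon=\varepsilon_N$ and $\psi:=(f(x)-f)P$. By the product rule,

$$
-\Delta_g\psi(x)=P(x)\Delta_gf(x)-2g_x\big(\mathrm{grad}_gf(x),\mathrm{grad}_gP(x)\big).
$$

Hence $\varepsilon_N^{-m/2-1}\,\mathbb EZ_1$ converges to the stated limit.

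We have $|Z_j|\le b:=1+2c_0\|f\|_\infty$. For each $\delta>0$, (3) gives

$$
\mathbb P\Big(\varepsilon_N^{-m/2-1}\,|\bar Z-\mathbb EZ_1|>\delta\Big)\le2\exp\Big(-\frac{\delta^2N\varepsilon_N^{m+2}}{2b^2}\Big),
$$

which is at most $2N^{-2}$ for large $N$. The Borel–Cantelli lemma, applied with $\delta=1,\frac12,\frac13,\dots$, gives almost sure convergence. For uniform sampling, take $P=1/\mathrm{vol}_g(\mathcal M)$. ∎

**Proof of Proposition A.1.** Let $u$ be the chart of Lemma 3.1. Choose $\rho>0$ such that its image contains the closed ball of radius $\rho$, and let $U:=\{\|u\|<\rho\}$. On the compact set $\mathcal M\setminus U$, we have $D(x,\cdot)\ge\eta$ for some $\eta>0$. There $\mathcal K_\varepsilon(x,\cdot)\le c_0(\varepsilon/\eta)^\kappa=o(\varepsilon^{m/2+1})$, so only $U$ contributes to the limit.

Set $\Psi(u):=\psi(u)\sqrt{\det g(u)}$ and $t:=\sqrt\varepsilon$. On $U$ the kernel is exactly $h(\|u\|^2/t^2)$. Substituting $u=tw$ and averaging over $w\mapsto-w$, we obtain

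$$
\frac1{\varepsilon^{m/2+1}}\int_U\mathcal K_\varepsilon(x,\cdot)\,\psi\,dV_g=\int_{\|w\|<\rho/t}h(\|w\|^2)\,\frac{\Psi(tw)+\Psi(-tw)}{2t^2}\,dw. \tag{6}
$$

The function $\Psi$ is $C^2$ on the closed ball, and $\Psi(0)=0$. By Taylor's theorem, the quotient in (6) tends to $\frac12w^\top\nabla^2\Psi(0)\,w$ as $t\to0$, and its absolute value is at most $C\|w\|^2$ with $C$ independent of $t$. Since $\int h(\|w\|^2)w_iw_j\,dw=m_2\delta_{ij}$, dominated convergence shows that (6) tends to $\frac{m_2}2\mathrm{Tr}\,\nabla^2\Psi(0)$.

Finally, $\sqrt{\det g}=1+O(\|u\|^2)$ and $\psi=O(\|u\|)$, so $\Psi-\psi=O(\|u\|^3)$. Together with (2), this gives

$$
\mathrm{Tr}\,\nabla^2\Psi(0)=\mathrm{Tr}\,\nabla^2\psi(0)=-\Delta_g\psi(x), \tag{7}
$$

which proves (5). ∎
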